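# After the Search Phase in Gaussian Multi-Index Models: Gradient Flow Can Need a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spherical gradient flow on the correlation loss for a fixed teacher $f^*(\mathbf x)=\sum_{i=1}^k\sigma^*(\mathbf v_i^T\mathbf x)$ as the input dimension $d$ grows. For information exponent $p\ge3$, Şimşek, Bendjeddou and Hsu showed that the search phase lasts $\Theta(d^{p/2-1})$ for arbitrary linearly independent index vectors with non-negative dot products. We ask how long the rest of training takes. If the student and teacher activations share a single Hermite component, it takes time $O(1)$. For general activations and almost every teacher, it takes time $O(\log d)$. However, whenever the activations share two or more components, no tower of exponentials of fixed height bounds the time for all teachers. For every height, we construct a teacher, independent of $d$, on which a randomly initialized neuron finishes the search on schedule and converges to a global minimum, but only after time $\exp(\cdots\exp(d^{\Theta(1)}))$. This has probability close to one for odd $p$, and at least nearly one half for even $p$. The cause is a chain of saddle-to-minimum transitions.

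## 1 Introduction

A randomly initialized neuron in high dimension is nearly orthogonal to the directions it has to learn. Training therefore begins with a long search, which is followed by a descent inside a low-dimensional subspace. The equations of the descent do not involve the dimension, so one expects the search to determine how the training time scales. But the point at which the descent starts does depend on the dimension. We study how much this can matter.

Concretely, the teacher is $f^*(\mathbf x)=\sum_{i=1}^k\sigma^*(\mathbf v_i^T\mathbf x)$, with linearly independent unit index vectors and $\mathbf x\sim\mathcal N(0,I_d)$. Under the correlation loss the student neurons evolve independently. Each starts uniformly on the unit sphere and follows

$$\dot{\mathbf w}=(I_d-\mathbf w\mathbf w^T)\nabla F(\mathbf w),\qquad F(\mathbf w)=\mathbb E[\sigma(\mathbf w^T\mathbf x)f^*(\mathbf x)]=\sum_{i=1}^k g(\mathbf v_i^T\mathbf w).\tag{1}$$

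Here $g(u)=\sum_r c_ru^r$, where $c_r$ is the product of the $r$-th Hermite coefficients of $\sigma$ and $\sigma^*$. The loss is $-F$ up to a constant.

Şimşek et al. (2025) found the length of the search phase of (1). For equiangular index vectors, they also showed that the average $\bar{\mathbf w}$ turns from a saddle into a minimum as the dot product grows. In related settings where the whole trajectory is understood, the time is polynomial in $d$. The search dominates for single-index models (Ben Arous et al., 2021). Polynomial bounds hold for orthogonal and nearly orthogonal index vectors (Oko et al., 2024; Ren et al., 2025), and for a two-timescale flow on general multi-index models (Bietti et al., 2023). For two ReLU neurons, Li et al. (2026) show collapse to the bisector, with a logarithmic escape time from a structured initialization.

The closest lower bound is due to Du et al. (2017). They use splines to build a function with $d$ consecutive strict saddles, each of which multiplies the escape time by a constant. We borrow their idea that waiting at one saddle pushes the trajectory toward the stable manifold of the next. For a fixed teacher the number of saddles does not grow, and their mechanism costs only $O(\log d)$. We use degenerate saddles, each of which exponentiates the time. Such exponentiation is known for planar polycycles (Ilyashenko, 1991; Kleptsyn, 2006). Our task is to produce it inside (1), for a prescribed activation and from a random start. To our knowledge, no fixed teacher was known to have a finite but superpolynomial learning time.

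Our contributions are the following:

- the search dominates the total time if $g$ is a monomial or the teacher is generic (Section 2.1);
- with two index vectors at the saddle-to-minimum transition, the descent can outlast the search, with an exponent that varies continuously (Section 2.2);
- for every $g$ that is not a monomial, the total time can be a tower of exponentials of any height, with upper and lower bounds of the same height (Section 3).

### 1.1 Notation

Let $V=[\mathbf v_1,\dots,\mathbf v_k]$, $A=V^TV$ and $F^*=\max F$. The matrix $A$ stays fixed as $d\to\infty$. The constants $c,C>0$ do not depend on $d$ and may change from line to line. We write "w.h.p." for probability tending to one, and $X\asymp Y$ if $X/Y$ and $Y/X$ are bounded in probability. Powers of vectors are entrywise, and $\exp_j$ is the $j$-fold iterated exponential. A *sink* is a fixed point whose eigenvalues all have negative real part. The *direction flow* of a homogeneous ODE is the flow it induces on rays, up to a positive time change.

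### 1.2 Low Dimensional ODE

**Assumption 1.1.** We have $A\ge0$ entrywise. The series $g(u)=\sum_{r\ge p}c_ru^r$ has $p\ge3$, $c_p>0$, all $c_r\ge0$, and radius of convergence greater than one.

Put $q=p-1$ and rescale time so that $g'(u)=u^q\phi(u)$ with $\phi(0)=1$. We call $g$ *pure* if $\phi\equiv1$, and *mixed* otherwise.

Write the projection of $\mathbf w$ on the span of the index vectors as $\rho\theta$, with $\rho\in[0,1]$ and $\theta\in\mathbb S^{k-1}$. In the time $d\tau=\rho^{p-2}dt$, equation (1) becomes

$$\rho'=\rho(1-\rho^2)\Lambda,\qquad\theta'=G-\Lambda\theta,\qquad G=\sum_i u_i^q\phi(\rho u_i)\,\mathbf v_i,\tag{2}$$

where $u_i=\mathbf v_i^T\theta$ and $\Lambda=\theta^TG$. This system is analytic up to the boundary. We call its restriction to $\rho=0$ the *leading flow*.

The initial direction $\theta_0$ is uniform and independent of $\rho_0\asymp d^{-1/2}$. Since $\rho_0^2\sim\mathrm{Beta}(\frac k2,\frac{d-k}2)$, the density of $\rho_0$ is at most $C\sqrt d$. The divergence of (2) is bounded, so for every measurable set $U$,

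$$\Pr[(\rho,\theta)(\tau)\in U]\le C\sqrt d\,e^{C\tau}\operatorname{vol}(U).\tag{3}$$

Let $T_{\rm s}$ be the *search time*, at which $\rho$ first reaches $1/2$. Every orbit of an analytic gradient flow on a compact manifold converges (Łojasiewicz, 1984). Let $T_\delta$ be the time after which $\mathbf w$ stays within $\delta$ of its limit.

Şimşek et al. assume that $\theta_0$ lies in the quadrant $Q=\{V^T\theta>0\}$. We use the larger open set $\mathcal P$ of directions whose orbit under the leading flow enters $Q$.

**Lemma 1.2.** *Given $\theta_0\in\mathcal P$, we have $T_{\rm s}\asymp d^{p/2-1}$, and the search ends at $\tau=\Theta(\log d)$ w.h.p.*

*Proof.* For small $\rho_0$, the orbit enters $Q$ at a bounded $\tau$, with $\rho\asymp\rho_0$. In $Q$ we have $u_i'\ge-\Lambda u_i$, so $Q$ is forward invariant, and $c\le\Lambda\le C$. Hence $\rho$ grows exponentially in $\tau$, and $T_{\rm s}=\int\rho^{2-p}d\tau\asymp\rho_0^{2-p}$. ∎

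## 2 Time Complexity After the Search

### 2.1 When the Search Dominates

**Theorem 2.1 (Fast descent).** *Fix $\delta>0$ and condition on $\theta_0\in\mathcal P$.*

1. *If $g$ is pure, then for every $A$ we have $T_\delta\le T_{\rm s}+C$ w.h.p.*
2. *For every $g$ and Lebesgue-almost every $A$, we have $T_\delta\le T_{\rm s}+C\log d$ w.h.p.*

*Proof sketch.* For pure $g$, the path of $\theta$ does not depend on $d$. For almost every $A$, the relevant fixed points are hyperbolic, and by (3) each saddle multiplies the elapsed time $\tau$ by at most a constant. The full proof is in Appendix A. ∎

### 2.2 Slowdown at the Saddle-to-Minimum Transition

For mixed $g$, the lowest Hermite component may find the average stable although the full loss does not. The search then drives the neuron toward a point that it must later leave.

**Proposition 2.2 (Two index vectors).** *Let $g$ be mixed, $k=2$, and $\mathbf v_1^T\mathbf v_2=\beta=\cos2\varphi$ with $0<\varphi<\pi/4$. Put $\kappa=(1+\beta)/(1-\beta)$ and $\mathsf g=g\circ\cos$. Suppose that $\mathsf g''(\varphi)=0<\mathsf g''''(\varphi)$. Then $\kappa>p-1$. Given $\theta_0\in Q$, the time spent in a sufficiently small ball around $\bar{\mathbf w}$ is $\asymp d^{\,1-(p-1)/\kappa}$.*

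The proof is in Appendix B. For an example, take $\sigma=\sigma^*=h_3+a\,h_P$, where $h_r$ are the normalized Hermite polynomials, and fix $\beta>3/5$. The second and fourth derivatives of $\cos^3$ at $\varphi$ are

$$3(2/\kappa-1)\cos^3\varphi<0\qquad\text{and}\qquad(21-60/\kappa)\cos^3\varphi>0.$$

For large $P$, both derivatives of $\cos^P$ are positive, so a suitable $a$ satisfies the hypothesis. The search then takes $d^{1/2}$ and the descent takes at least $d^{(3\beta-1)/(1+\beta)}$. This exponent ranges over all of $(1/2,1)$.

## 3 Towers of Exponentials

**Theorem 3.1 (Tower time).** *Let $g$ be mixed, and let $J\ge2$, $D\ge1$ and $\epsilon\in(0,1/2)$. There are $k$, linearly independent unit vectors with $0\le\mathbf v_i^T\mathbf v_{i'}\le\epsilon$ for $i\ne i'$, and an open set $\mathcal B\subset\mathcal P$ with*

$$\Pr[\theta_0\in\mathcal B]\ \ge\ \begin{cases}1-\epsilon k^{-D}&\text{if $p$ is odd},\\ 1/2-\epsilon&\text{if $p$ is even},\end{cases}$$

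*such that, given $\theta_0\in\mathcal B$, the following hold w.h.p. as $d\to\infty$:*

1. *the neuron converges to a global minimum of the loss;*
2. *$F(\mathbf w(t))\le\epsilon F^*$ for all $t\le\exp_{J-1}(d^{c})$;*
3. *$T_\delta\le\exp_{J-1}(d^{C})$ for each fixed $\delta>0$.*

The search time is still $\asymp d^{p/2-1}$, by Lemma 1.2. Together with Theorem 2.1, this gives a dichotomy: *the information exponent determines the total time for all teachers if and only if $g$ is pure.*

If $g$ is even, the theorem also applies to $-\mathcal B$, so the probability is at least $1-2\epsilon$. If $p$ is odd, a union bound shows that all neurons of a student of width $k^D$ are slow with probability at least $1-\epsilon-o(1)$. In particular, the width $k\log k$ that suffices for orthogonal teachers does not help.

To describe the mechanism, call a fixed point a *cubic saddle* if it has a simple eigenvalue $0$, its other eigenvalues have negative real part, and the equation on its center manifold is $\zeta'=c_0\zeta^3+o(\zeta^3)$ with $c_0>0$. Two orbits leave it, which we call its *branches*. A *chain* consists of cubic saddles $E_1,\dots,E_J$ and a sink $E_{J+1}$, such that both branches of each $E_j$ converge to $E_{j+1}$.

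**Proposition 3.2 (Passing a chain).** *Suppose that (2) has a chain in $\{\rho=1\}$, with $J\ge2$. Let $\theta^0\in Q$ be a sink of the leading flow, with basin $\mathcal B$. Suppose that the unstable orbit of $E_0=(0,\theta^0)$ converges to $E_1$. Given $\theta_0\in\mathcal B$, w.h.p. the neuron converges to $E_{J+1}$ with $T_\delta\le\exp_{J-1}(d^C)$, and it lies in any prescribed neighborhood of $E_J$ at some time later than $\exp_{J-1}(d^c)$.*

*Proof sketch of Theorem 3.1.* We first find an explicit weighted teacher with three vectors that has a cubic saddle. We couple $J$ copies so that leaving the saddle of one copy activates the next. A reflection symmetry in each copy protects the connections under perturbation, and one parameter per copy keeps its saddle degenerate. The second Hermite component makes the first saddle strictly attracting during the search. We then replace each weighted vector by a cluster of unit vectors. Making the first cluster very diffuse steers a random neuron into the chain.

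Appendix B proves Proposition 3.2, and Appendix C gives the construction in full. ∎

## 4 Discussion

**Limitations.**

- The slow teachers are exactly tuned, as Theorem 2.1 shows they must be. Their width $k$ is large, and we do not bound it in terms of $J$.
- The global minimum in Theorem 3.1 is a combination of cluster averages. It is not close to a single index vector.
- We treat only the population flow of the correlation loss. We expect gradient noise to shorten the plateaus, and we prove nothing about the squared loss.
- When $p$ is even but $g$ is not, we do not describe the remaining half of the initializations.

## A Proof of Theorem 2.1

After the search, the clocks $t$ and $\tau$ run at comparable rates and $1-\rho$ decays exponentially.

**Pure $g$.** The curve $\theta(\tau)$ converges and does not depend on $\rho_0$. The search ends at $\tau=\Theta(\log d)$, so from then on $\theta$ is within $o(1)$ of its limit. This proves part 1.

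**Generic hyperbolicity.** We may assume $A>0$ and $k\ge2$. A fixed point in $[1/2,1]\times\bar Q$ has $\rho=1$ and $\Lambda\mathbf u=Ag'(\mathbf u)>0$.

Regard the spherical gradient as a function of $(V,\theta)\in(\mathbb S^{k-1})^{k+1}$. Moving $\mathbf v_i$ in a direction $\xi\perp\mathbf v_i,\theta$ changes it at rate $g'(u_i)\xi$. If a nonzero $\xi'\perp\theta$ were orthogonal to all these directions, every $\mathbf v_i$ would lie in $\operatorname{span}(\xi',\theta)$. So for $k\ge3$ the gradient is transverse to zero.

For $k=2$, rotating $\mathbf v_i$ changes the gradient at rate $\pm(g\circ\cos)''$, evaluated at the angle between $\mathbf v_i$ and $\theta$. This analytic function has finitely many zeros, so transversality fails for only finitely many $A$.

By the parametric transversality theorem, for almost every $A$ the critical points in $\bar Q$ are nondegenerate. The eigenvalue in the $\rho$ direction is $-2\Lambda<0$. Hence the fixed points in $[1/2,1]\times\bar Q$ are hyperbolic and finite in number.

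**Counting sojourns.** Around each fixed point take small balls $U'\Subset U$. For a sink, choose $U'$ so that neurons entering it converge to the sink and stay within $\delta$ of it. A *sojourn* runs from entering a saddle's $U'$ to leaving its $U$.

Outside the balls $U'$, the bounded function $F$ increases at rate at least $c$. So between the end of the search and the entry into a sink's $U'$, the orbit consists of at most $m=O(1)$ sojourns and a bounded amount of other time.

Points that stay in a saddle's $U$ for time $H$ lie within $Ce^{-cH}$ of its local stable manifold. They therefore fill a volume of at most $Ce^{-cH}$. Let $H_0=C\log d$ bound the end of the search in the time $\tau$, and put $H_i=L^iH_0$. If no sink has been reached by $H_{2m+1}$, some interval $[H_i,H_{i+1}]$ with $i\le2m$ lies inside one sojourn. By (3), this has probability at most

$$C\sqrt d\,\exp\big(CH_i-c(L-1)H_i\big),$$

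which tends to zero for a large constant $L$. ∎

## B Passing Cubic Saddles

We use the center manifold and reduction theorems (Shilnikov et al., 1998, Section 5.1) in the following form. Suppose a smooth vector field has a fixed point with a simple eigenvalue $0$ and all other eigenvalues in the open left half-plane. Then there are local $C^r$ coordinates, for any finite $r$, in which

$$\zeta'=f(\zeta),\qquad\eta'=M(\zeta,\eta)\,\eta,$$

and the eigenvalues of $M(0,0)$ have negative real part. Center manifolds can be chosen to depend $C^r$-smoothly on parameters.

At a cubic saddle, take a small box $\{|\zeta|,|\eta|\le r_0\}$, in a norm for which $|\eta|$ decays exponentially. The branches are $\{\eta=0,\ \pm\zeta>0\}$, and the orbits that stay in the box forever form $\{\zeta=0\}$. An orbit in the box with small $\zeta\ne0$ leaves after a time $\Delta$, where

$$c\,\zeta^{-2}\le\Delta\le C\,\zeta^{-2},\qquad|\eta_{\rm exit}|\le Ce^{-c\Delta}.\tag{4}$$

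**Proof of Proposition 3.2.** We work in the time $\tau$. It suffices to treat $\theta_0$ in a compact subset of $\mathcal B$; the exponents below do not depend on this subset.

*Lower bound.* The point $E_0$ is a hyperbolic saddle with one unstable direction. The orbit reaches a small neighborhood of it in bounded time, and stays there for a time $\Delta_0=\Theta(\log d)$. It leaves within $Ce^{-c\Delta_0}$ of the unstable orbit.

Suppose that the orbit leaves the neighborhood of $E_j$, with $j<J$, within $Ce^{-c\Delta_j}$ of an orbit connecting $E_j$ to $E_{j+1}$. After a fixed time, the connecting orbit is inside the next box and has $\zeta=0$. Our orbit then has $|\zeta|\le Ce^{-c\Delta_j}$. Call this moment the *arrival* at $E_{j+1}$. By (4),

$$\Delta_{j+1}\ge c\,e^{c\Delta_j},$$

and the orbit leaves within $Ce^{-c\Delta_{j+1}}$ of a branch, unless $\zeta=0$. Induction gives $\Delta_J\ge\exp_{J-1}(d^c)$.

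*Upper bound.* Suppose that the arrival at $E_j$ occurs w.h.p. before a deterministic time $H\ge\log d$. If $|\zeta|\le e^{-LH}$ on arrival, then at time $H$ the orbit is still in the box, with $|\zeta|\le2e^{-LH}$. By (3), this has probability at most $C\sqrt d\,e^{(C-L)H}$, which tends to zero for a large constant $L$.

So w.h.p. $\zeta\ne0$, and by (4) the next arrival occurs before $e^{3LH}$. Starting from $H=C\log d$, the orbit reaches any fixed neighborhood of the sink by time $\exp_{J-1}(d^C)$. Lemma 1.2 converts both bounds to the time $t$. ∎

**Proof of Proposition 2.2.** The condition $\mathsf g''(\varphi)=0$ says that $\kappa=\cot^2\varphi$ equals $ug''(u)/g'(u)$ at $u=\cos\varphi$. This exceeds $q$ because $g$ is mixed.

Let $\alpha$ be the angle from $\bar{\mathbf w}$ to $\theta$. On $\{\rho=1\}$ we have $F=\mathsf g(\varphi-\alpha)+\mathsf g(\varphi+\alpha)$, so $\bar{\mathbf w}$ is a cubic saddle. The invariant line $\{\alpha=0\}$ is its stable set, and hence $|\zeta|\asymp|\alpha|$.

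Under the leading flow, the derivative of $z=(u_1-u_2)/(u_1+u_2)$ has the sign of $\kappa^{-1}\tanh(q\operatorname{artanh}z)-z$. Since $\tanh(qs)\le q\tanh s$ for $s\ge0$, all of $Q$ is attracted to $\alpha=0$.

At $(\rho,\alpha)=(0,0)$ the eigenvalues are $\Lambda$ and $-(1-q/\kappa)\Lambda$. Both axes are invariant, so

$$\big(\log|\alpha|+(1-q/\kappa)\log\rho\big)'=O(\rho+\alpha^2).$$

Until $\rho$ reaches a small constant, $\rho$ grows and $\alpha$ decays exponentially, so the right side has a bounded integral. The neuron therefore arrives at $\bar{\mathbf w}$ with $|\zeta|\asymp\rho_0^{1-q/\kappa}$, and (4) gives the time. Since $F$ increases, the neuron does not return to a small ball around $\bar{\mathbf w}$. ∎

## C Proof of Theorem 3.1

A *weighted model* is a matrix $K\ge0$ together with weights $\pi_a>0$, such that $\Sigma=K\operatorname{diag}(\pi)^{-1}$ is symmetric and positive definite. Choose vectors $\mathbf c_a$ with Gram matrix $\Sigma$. For a unit vector $\theta$ in their span, put $x_a=\mathbf c_a^T\theta$.

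Given *scales* $\ell_a\ge0$, the *reduced system* is (2) with

$$G=\sum_a\pi_a\,x_a^q\,\phi(\rho\ell_ax_a)\,\mathbf c_a .$$

On $\{\rho=1\}$ it is the spherical gradient flow of $F_\ell=\sum_a\pi_a\ell_a^{-p}g(\ell_ax_a)$, and it reads

$$x'=K\psi(x)-\Lambda x,\qquad\psi_a(x_a)=x_a^q\,\phi(\ell_ax_a).$$

These expressions extend analytically to $\ell_a=0$. If $\ell=0$ or $\rho=0$, then $\theta$ follows the direction flow of $\dot x=Kx^q$.

We will choose parameters $\gamma,\omega,s,N$, in this order, all before $d\to\infty$.

### C.1 One Block

For $x=(x_0,x_+,x_-)$, call $x_\pm$ the *twins* and put

$$m(x)=\tfrac12(x_++x_-),\qquad y(x)=\tfrac12(x_+-x_-),\qquad S(x)=m(x^q).$$

Let $\lambda=\frac3{4q}$ and $\nu=\frac1{3q}$. Define the $3\times3$ matrix $B=B(\mu)$ by

$$(Bx)_0=(1-\nu)x_0+\nu m,\qquad m(Bx)=(1-\nu-\lambda)x_0+(\nu+\lambda)m,\qquad y(Bx)=\mu y.$$

Its eigenvalues are $1,\lambda,\mu$, and $B\mathbf 1=\mathbf 1$. For $\mu$ near $1/q$ its entries are positive, because $1/q<\nu+\lambda<1$. It is a weighted model with weights $\pi^0=(1-\nu-\lambda,\nu/2,\nu/2)$.

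In the chart $x\propto(1,\,1+z+y,\,1+z-y)$, the direction flow of $\dot x=Bx^q$ is

$$z'=\lambda(S-1)-\Gamma z,\qquad y'=\mu\,y(x^q)-\Gamma y,\qquad\Gamma=1+\nu(S-1).\tag{5}$$

**Lemma C.1.** *Let $\mu=1/q$.*

1. *The direction $\mathbf 1$ is a cubic saddle.*
2. *If $y=0$ and $-1\le z\le0$, then $z'\ge|z|/4$.*
3. *Every solution $x\ge0$ of $Bx^q=x$ other than $0$ and $\mathbf 1$ has $S(x)>1$.*

*Proof.* (1) The eigenvalues of (5) at the origin are $q\lambda-1=-1/4$ and $0$. We have $S-1=qz+\binom q2(z^2+y^2)+\cdots$. On the center manifold, therefore, $S-1=4\binom q2y^2$ and $z=4\lambda\binom q2y^2$, up to $O(y^4)$. Substitution gives

$$y'=\Big[4\tbinom q2\big((q-1)\lambda-\nu\big)+\tfrac{(q-1)(q-2)}6\Big]y^3+O(y^5),$$

and the bracket is positive.

(2) Here $z'=z\big[(\lambda+\nu|z|)\sum_{i=0}^{q-1}(1+z)^i-1\big]$. The sum is at most $q-(q-1)|z|$. Since $q\nu\le(q-1)\lambda$, the product inside the bracket is at most $q\lambda=3/4$.

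(3) If $y\ne0$, the equation $y=y(x^q)/q$ says that $u^{q-1}$ has mean $1$ on the interval between $x_-$ and $x_+$. Convexity gives $m(x^{q-1})\ge1$, and the strict power mean inequality gives $S>1$.

If $y=0$, part 2 excludes $m<x_0$, and $m=x_0$ gives $x\in\{0,\mathbf 1\}$. If $m>x_0$, then $m-x_0=\lambda(m^q-x_0^q)\le\frac34m^{q-1}(m-x_0)$. Hence $m>1$. ∎

This is a gradient flow that preserves the quadrant. So the branches of $\mathbf 1$ converge to other fixed directions in the quadrant, which are mirror images of each other. Normalize one of them so that $Bx_*^q=x_*$. Then $S_*:=S(x_*)>1$.

Put $r_c=q^{-1/(q-1)}$ and $\gamma_c=r_c-r_c^q=\max_{r\ge0}(r-r^q)$. Fix $\gamma$ with

$$\gamma<\gamma_c<\gamma S_*.\tag{6}$$

### C.2 The Cascade

Take $J$ blocks of three coordinates, followed by block $J+1$ with a single coordinate. Give block $j\le J$ the weights $\omega^j\pi^0$, and give the last block the weight $\omega^{J+1}$.

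The matrix $K(\omega,\mu)$ has diagonal blocks $B(\mu_1),\dots,B(\mu_J),1$. For $a$ in block $j+1$ and $a'$ a twin of block $j$, set

$$K_{aa'}=\gamma/2,\qquad K_{a'a}=\gamma\pi_a/(2\pi_{a'}).$$

All other entries vanish. The entries $K_{a'a}$ are proportional to $\omega$, so $K$ extends to $\omega=0$, where it is block triangular with positive eigenvalues. Hence $(K,\pi)$ is a weighted model for small $\omega>0$ and $\mu_j$ near $1/q$.

At $\omega=0$, the equation $\dot x=Kx^q$ reads

$$\dot x^{(j)}=B(x^{(j)})^q+\gamma S(x^{(j-1)})\,\mathbf 1,\tag{7}$$

with $x^{(0)}=0$, and with $B=1$ in the last block.

We also need an equation for the start of the search. Let $x_0$ denote the first coordinate of block 1, which we call the *root*. Put $\chi(u)=\mathbb E(u+Z)^q$ with $Z\sim\mathcal N(0,1)$. In the coordinates $\alpha=K^{-1}x$, the *entry equation* is

$$\dot\alpha_0=\chi(x_0),\qquad\dot\alpha_a=x_a^q\quad(a\ne0).\tag{8}$$

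In a narrow cone around the positive $\alpha_0$ axis, $x_0$, $\|x\|$ and $\alpha_0$ are comparable, and $\chi(x_0)\ge x_0^{q-2}$. In this cone the orbits solve

$$d\alpha_a/d\alpha_0=x_a^q/\chi(x_0),\tag{9}$$

whose right side is $O(\alpha_0^2)$ and Lipschitz up to the vertex. So a unique orbit $\mathcal O$ of (8) leaves the origin inside the cone. It is non-negative and depends continuously on $K$. By uniqueness it has $y=0$ in every block, so it does not depend on $\mu$.

**Lemma C.2.** *Let $\omega=0$ and all $\mu_j=1/q$. The direction flow of (7) has a chain $E_1,\dots,E_{J+1}$. All its points have $y=0$ in every block, and the center direction of $E_j$ is $y_j$. The orbit $\mathcal O$ tends to infinity in the direction $E_1$.*

*Proof.* **Fixed points.** Define $E_j$ by $x^{(i)}=0$ for $i<j$ and $x^{(i)}=r_i\mathbf 1$ for $i\ge j$. Here $r_j=1$, and $r_{i+1}\in(0,r_cr_i)$ solves $r-r^q=\gamma r_i^q$. This root exists by (6).

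Then $Kx^q=x$. The eigenvalues of the direction flow are those of $qK\operatorname{diag}(x^{q-1})-I$, with the radial eigenvalue $q-1$ removed. Earlier blocks contribute $-1$. Block $j\le J$ contributes $0$ and $-1/4$. Later blocks contribute at most $qr_i^{q-1}-1<0$. In particular, $E_{J+1}$ is a sink.

For $j\le J$, consider the subspace where the earlier blocks vanish and the later blocks are multiples of $\mathbf 1$. It is invariant, and block $j$ evolves autonomously on it. By Lemma C.1, $E_j$ is a cubic saddle whose branches lie in this subspace.

**Later blocks follow the leader.** Suppose that non-negative functions satisfy

$$\dot r_j\ge r_j^q,\qquad\dot r_{i+1}=r_{i+1}^q+\gamma r_i^q\quad(i\ge j).$$

By (6), $\frac d{dt}(r_cr_i-r_{i+1})\ge(r_cr_i)^q-r_{i+1}^q$. So the inequalities $r_{i+1}\le r_cr_i$ persist if they hold initially.

Assume that they hold, and that $r_j\to\infty$ with $\dot r_j=(1+o(1))r_j^q$. In the time $\log r_j$, the ratios $\tilde r_i=r_i/r_j$ satisfy

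$$\tilde r_{i+1}'=\tilde r_{i+1}^q-\tilde r_{i+1}+\gamma\tilde r_i^q+o(1).$$

The function $r^q-r$ is strictly decreasing on $[0,r_c]$. By induction on $i$, the ratios converge to the coordinates of $E_j$.

**Connections.** Start on a branch close to $E_j$. The solution of the autonomous equation of block $j$ has the form $R(t)(x_*+o(1))$, up to reflection, where $R\to\infty$ and $\dot R=(1+o(1))R^q$. In the time $\log R$, the ratio $r=r_{j+1}/R$ satisfies

$$r'=(1+o(1))(r^q+\gamma S_*)-r.$$

By (6), the right side is eventually at least $c(1+r^q)$. So $r_{j+1}$ blows up while $R$ is still finite. The previous paragraph, with leader $j+1$, shows that the direction converges to $E_{j+1}$.

**The entry orbit.** On $\mathcal O$, block 1 starts in the direction of the first column of $B$, where $m<x_0$. For $x_0\ge0$ we have $\chi(x_0)\ge x_0^q$. Since $\frac d{dt}(x_0-m)=\lambda(\chi(x_0)-m^q)$, the inequality $m\le x_0$ persists. It follows that $\dot m\ge m^q$, so the block blows up.

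As it does, $\chi(x_0)/x_0^q\to1$, and Lemma C.1(2) gives $m/x_0\to1$. Hence $\dot m=(1+o(1))m^q$. The later blocks are multiples of $\mathbf 1$. They satisfy $r_{i+1}\le r_cr_i$ from the vertex on, with leader $r_1=m$. So the direction converges to $E_1$. ∎

### C.3 Perturbation and Tuning

Give the twins of block 1 the scale $s$, the root a scale $\ell_0\in[0,s^2]$, and all other coordinates the scale $s^2$.

**Lemma C.3.** *For small $\omega>0$, and then for small $s>0$, there is a continuous choice $\mu=\mu(\ell)$ for which the reduced system has the following properties.*

1. *It has a chain $E_1,\dots,E_{J+1}$ in $\{\rho=1\}$.*
2. *Its leading flow has a sink $\theta^0$ with positive coordinates, which does not depend on $\ell$. The orbit $\mathcal O$ tends to infinity in this direction. The unstable orbit of $E_0=(0,\theta^0)$ converges to $E_1$.*
3. *$E_{J+1}$ maximizes $F_\ell$ on $\{x\ge0\}$, and $F_\ell(E_J)<\epsilon F_\ell(E_{J+1})$.*

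*Proof.* (1) Work in the chart $\sum_ax_a=1$. We perturb twice by the same argument: first in $\omega$ with $\ell=0$, and then in $\ell$. The argument uses the persistence of connections inside symmetric subspaces, as in Guckenheimer and Holmes (1988).

The flow commutes with each reflection $y_j\mapsto-y_j$. On $Y=\{y_1=\dots=y_J=0\}$ it does not depend on $\mu$, and there each $E_j$ is a sink. So the $E_j$ persist and do not depend on $\mu$.

By symmetry, each $y_i$ is an eigendirection at $E_j$, with eigenvalue proportional to $\mu_i\psi'(m^{(i)})-\Lambda$. Set

$$\mu_j=\Lambda/\psi'(m^{(j)}),\quad\text{evaluated at }E_j.$$

Then $E_j$ keeps its zero eigenvalue, and its other eigenvalues stay in the left half-plane. The quadratic coefficient on the center manifold vanishes by symmetry, and the cubic coefficient stays positive.

The branches vary continuously. They lie in the invariant subspace $\{y_i=0\text{ for all }i\ne j\}$, in which $E_{j+1}$ is a sink. So the connections persist. Finally, the $\rho$ direction has eigenvalue $-2\Lambda<0$.

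(2) Let $\theta^0$ be the position of $E_1$ at $\ell=0$. Its coordinates are positive, and it is fixed by the leading flow for every $\mu$. For small $\ell$, it is a sink of the leading flow provided that $\mu_1(\ell)<\mu_1(0)$. This is the only place where we use that $g$ is mixed.

Write $\phi(u)=1+bu^h+O(u^{h+1})$ with $b>0$. In the chart $x_0=1$, the first-order effect of the scales at $E_1$ is to replace $x^q$ by $x^q+\varsigma x^{q+h}$ on the twins of block 1. Here $\varsigma$ is a positive constant times $s^h$. Hence

$$\mu_1(\ell)=\mu_1(0)+W(\omega)\,\varsigma+O(s^{h+1}),$$

where $W$ is continuous up to $\omega=0$ by the implicit function theorem.

At $\omega=0$ the first block is autonomous. To first order, (5) gives $z=\lambda(S-1)$ and $S-1=qz+\varsigma$, so $S-1=4\varsigma$. From $\mu_1=\Gamma/\psi'(1+z)$ we obtain

$$qW(0)=-4\big((q-1)\lambda-\nu\big)-\frac{q+h}q<0.$$

So $\theta^0$ is a sink.

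In the coordinates $(1/\|x\|,\,x/\|x\|)$, and after a time change, (8) is smooth at infinity. At $\omega=0$, the point $(0,E_1)$ is a sink within $Y$ and attracts $\mathcal O$. This persists for small $\omega$.

Next, take a small neighborhood $U$ of $\theta^0$ in $Y$ on whose boundary the leading flow points strictly inward. For small $\ell$, the set $[0,1]\times U$ is forward invariant and has $\Lambda>0$. Its only fixed point with $\rho>0$ is $E_1$. So the unstable orbit of $E_0$ converges to $E_1$.

(3) First let $\ell=0$. Since $\|\mathbf c_a\|^2=K_{aa}/\pi_a$, the maximum of the $a$-th term of $F_0$ has order $\pi_a^{1-p/2}$. The last term dominates as $\omega\to0$. So the maximum of $F_0$ has order $\omega^{(J+1)(1-p/2)}$, and at any maximizer in $\{x\ge0\}$ the direction of $x$ tends to the last basis vector.

Such a maximizer is a fixed point, because the quadrant is forward invariant. By local uniqueness it is $E_{J+1}$.

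At a fixed direction normalized by $Kx^q=x$, we have $x^T\Sigma^{-1}x=\sum_a\pi_ax_a^p$, and therefore $pF_0=(\sum_a\pi_ax_a^p)^{1-p/2}$. At $E_J$ the sum is at least $c\,\omega^J$. Hence

$$F_0(E_J)/F_0(E_{J+1})\le C\omega^{p/2-1}<\epsilon.$$

The maximizer is unique and nondegenerate, so both conclusions persist for small $\ell$. ∎

### C.4 The Index Vectors

Fix rational $\omega$ and $s$ as in Lemma C.3, with $s^2\max_{a,a'}\Sigma_{aa'}\le\epsilon$. Let $N$ be large, and put

$$\ell_0=1/N,\qquad N_a=N\pi_a\ell_a^{-p}.$$

We take $N$ divisible enough that all $N_a$ are integers. Cluster $a$ consists of the $N_a$ unit vectors

$$\mathbf v_i=\ell_a\mathbf c_a+\xi_i.$$

Here the $\xi_i$ are the vertices of a centered regular simplex with $\|\xi_i\|^2=1-\ell_a^2\Sigma_{aa}$. Each simplex has its own subspace, orthogonal to the other simplices and to $\mathcal U=\operatorname{span}(\mathbf c_a)$.

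There are $k=\sum_aN_a=\Theta(N^{p+1})$ vectors, and they span a space of dimension $k$. Across clusters, their dot products are $\ell_a\ell_{a'}\Sigma_{aa'}$. Within cluster $a$ they equal

$$\beta_a=\ell_a^2\Sigma_{aa}-\frac{1-\ell_a^2\Sigma_{aa}}{N_a-1}.$$

All of these lie in $[0,\epsilon]$ for large $N$.

Since $\sum_{i\in a}\xi_i=0$, the subspace $\mathcal U$ is invariant under (2). On it, (2) is the reduced system run $N$ times faster, and $F=NF_\ell$ when $\rho=1$. For $i,i'$ in the same cluster,

$$(u_i-u_{i'})'=(1-\beta_a)\big(u_i^q\phi(\rho u_i)-u_{i'}^q\phi(\rho u_{i'})\big)-\Lambda(u_i-u_{i'}).\tag{10}$$

At $E_0,\dots,E_{J+1}$ we have $\Lambda\ge cN$, so all eigenvalues transverse to $\mathcal U$ are negative. The hypotheses of Proposition 3.2 therefore hold for the full system.

We check that $E_{J+1}$ is a global maximizer of $F$. Let $\mathbf w$ be any maximizer, and put

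$$\mathbf u=V^T\mathbf w,\qquad\mathbf a=g'(|\mathbf u|),\qquad\tilde{\mathbf w}=V\mathbf a/\|V\mathbf a\|.$$

Since $A\ge0$, we have $V^T\tilde{\mathbf w}\ge0$ and

$$\mathbf a^TV^T\tilde{\mathbf w}=\|V\mathbf a\|\ge\|V(\mathbf a\odot\operatorname{sgn}\mathbf u)\|\ge\mathbf a^T|\mathbf u|.$$

Convexity of $g$ on $[0,1]$ gives $F(\tilde{\mathbf w})\ge\sum_ig(|u_i|)\ge F(\mathbf w)$. So $\tilde{\mathbf w}$ is a maximizer in the closed quadrant. There $\Lambda\ge pF^*\ge cN$, and (10) forces $\tilde{\mathbf w}\in\mathcal U$. Lemma C.3(3) now gives $F(E_{J+1})=F^*$ and $F(E_J)<\epsilon F^*$.

Since $F$ increases along the flow, Proposition 3.2 yields conclusions 1–3 of the theorem, with $\mathcal B$ the basin of $\theta^0$. It remains to bound the measure of this basin.

### C.5 The Basin

In this subsection $N\to\infty$, and $\tilde O$ hides powers of $\log N$.

The leading flow from a uniform direction is the direction flow of

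$$\dot{\mathbf z}=N^{-1}\sum_i(\mathbf v_i^T\mathbf z)^q\mathbf v_i,\qquad\mathbf z(0)\sim\mathcal N(0,N^{-2}I_k).$$

Put $x_a=\mathbf c_a^T\mathbf z$ and $\eta_i=\xi_i^T\mathbf z/\ell_a$. Let $\langle\cdot\rangle_a$ be the average over cluster $a$, so that $\langle\eta_i\rangle_a=0$. With $\alpha=K^{-1}x$, the system is exactly

$$\dot\alpha_a=\langle(x_a+\eta_i)^q\rangle_a,\qquad\dot\eta_i=\frac{(1-\beta_a)\ell_a^{q-1}}N\Big[(x_a+\eta_i)^q-\langle(x_a+\eta_i)^q\rangle_a\Big].\tag{11}$$

**Initialization.** We have $Nx(0)\sim\mathcal N(0,\Sigma)$. In law,

$$\eta_i(0)=(N\ell_a)^{-1}\sqrt{1-\beta_a}\,\big(Z_i-\langle Z_i\rangle_a\big),$$

where the $Z_i$ are independent standard Gaussians. Let $\Omega$ be the event that

- all $Z_i$ and all coordinates of $Nx(0)$ are at most $\log N$ in absolute value, and
- the first $2q$ empirical moments of the $Z_i$ in the root cluster are within $N^{-3/2}$ of their means.

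Since $N_0\ge cN^4$, Gaussian tails and Markov's inequality for high moments give $\Pr[\Omega^c]=O(N^{-D'})$ for every $D'$. We work on $\Omega$.

Fix a constant $L$, and consider times $t\le\log^2N$ up to which $\|x\|\le2L$. By (11), the $\eta_i$ of the root move by $\tilde O(N^{-2})$. All other $\eta_i$ remain $\tilde O(N^{-1})$ and have mean zero in each cluster. Also $\beta_0=O(N^{-2})$. Hence $\alpha$ solves the entry equation (8) with an additive error $O(N^{-3/2})$. The matrix $K$ converges as $N\to\infty$, and $\mathcal O$ does not depend on $N$.

**Following the entry orbit.** If $p$ is odd, then $\chi(0)>0$, and $\mathcal O$ is the solution of (8) through the origin. By continuous dependence, on all of $\Omega$ the curve $x$ follows $\mathcal O$ within $o(1)$ until $\|x\|=L$.

If $p$ is even, then $\chi(u)=\chi'(0)u+O(u^3)$ with $\chi'(0)>0$. On bounded time intervals, $N\alpha$ follows the linearized equation up to $o(1)$. In that equation $\alpha_a$ is constant for $a\ne0$, and $\dot x_0=K_{00}\chi'(0)x_0$. The sign of $x_0(0)$ is symmetric. So with probability at least $1/2-\epsilon/2$, at some fixed time $\alpha$ lies well inside the cone of Section C.2, with $\alpha_0=\Theta(1/N)$.

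From then on $\chi(x_0)\ge c/N$. Thus (9) holds with error $O(N^{-1/2})$, and $\dot\alpha_0\ge c\alpha_0$. By Grönwall's inequality in the variable $\alpha_0$, the curve $x$ follows $\mathcal O$ within $o(1)$. It reaches $\|x\|=L$ in time $O(\log N)$.

**Trapping.** The direction $\theta^0$ is a sink for $\dot x=Kx^q$, uniformly in large $N$. So there are a neighborhood $U$ of it, whose closure contains no other fixed direction, and $\delta_0>0$, with the following property. Any curve with $\|\dot x-Kx^q\|\le\delta_0\|x\|^q$ whose direction starts in $U$ keeps its direction in $U$ and satisfies $\frac d{dt}\|x\|\ge c\|x\|^q$.

Choose $L$ large. When $\|x\|$ reaches $L$, its direction is then in $U$. Let $\eta^*$ be the value of $\eta$ at that moment. Its empirical moments up to order $2q$ are bounded, and $\|\eta^*\|_\infty=O(\log N)$.

As long as $\|\eta-\eta^*\|_\infty\le N^{-1/2}\|x\|$, equation (11) gives

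$$\|\dot x-Kx^q\|\le C(L^{-1}+N^{-1/2})\|x\|^q\le\delta_0\|x\|^q,\qquad\|\dot\eta\|_\infty\le\tilde O(N^{-1})\|x\|^q.$$

The second bound is $o(N^{-1/2})\frac d{dt}\|x\|$. So the condition on $\eta$ never fails, and $\|x\|\to\infty$.

The direction of $\mathbf z$ converges to a fixed ray, on which $\dot{\mathbf z}=\tilde\Lambda\mathbf z$. On this ray, $\|\eta\|_\infty\le N^{-1/2}\|x\|$ and $\tilde\Lambda\ge c\|x\|^{q-1}$. By (11),

$$\tilde\Lambda\|\eta\|_\infty\le CN^{-1}\|x\|^{q-1}\|\eta\|_\infty,$$

so $\eta=0$. The ray is thus a fixed direction of $\dot x=Kx^q$ in $\bar U$, which means that it is $\theta^0$.

Hence $\Pr[\theta_0\in\mathcal B]\ge1-O(N^{-D'})$ for odd $p$, and $\Pr[\theta_0\in\mathcal B]\ge1/2-\epsilon$ for even $p$. Since $k=\Theta(N^{p+1})$, taking $D'>(p+1)D$ and $N$ large completes the proof. ∎
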